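\documentclass[a4paper,fleqn]{article}

\usepackage{amsthm,amssymb,amsmath}

\newtheorem{prop}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{assum}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}

\title{Optimal synthesis for the peak of competing species with $L^1$ constraint on the input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider $n\geq 2$ species competing for one resource in batch, with increasing growth functions and distinct break-even concentrations, and we minimize the peak of a weighted sum of their densities under an $L^1$ budget. We prove that the ``null-singular-null'' feedback is optimal for all weights, initial conditions and budgets if and only if $n=2$ and an explicit ratio of the net growth rates is non decreasing and at most one. This covers the two-strain SIR model with arbitrary recovery rates. For the total prevalence of $n$ strains with a common recovery rate, when the optimal peak exceeds the initial prevalence, we show that optimal controls follow the same feedback except on at most $n-2$ intervals of full lockdown. This bound is attained for $n=3$.
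\end{abstract}

\section{Introduction}

For the SIR model, the cheapest way to keep the prevalence below a given level is to act only when this level is reached, and just enough to stay on it. Results of this type are due to Miclo, Spiro and Weibull \cite{MSW} and, with a bound on the intensity of the control, to Avram, Freddi and Goreac \cite{AFG}. Molina and Rapaport \cite{MR22} proved that this ``null-singular-null'' (NSN) strategy minimizes the peak for a given budget, and Goreac and Rapaport \cite{GR} established the duality between the two problems. In \cite{MR23}, Molina and Rapaport extended the optimality of the NSN strategy to a class of planar dynamics by means of the clock form and Green's Theorem. Their class contains the batch model with one resource and one consumer.

All these syntheses deal with a single consumer, or a single strain. Here we ask whether the strategy remains optimal when several consumers compete for the resource. The trajectories are then no longer planar and may consist of several waves. It is known that reducing transmission can have adverse effects when the transmission rate varies with time \cite{CP} or evolves \cite{LAGS}, but we are not aware of an optimal synthesis with competing species. We show that the answer changes between two and three species.

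\medskip

We study the dynamics
\begin{equation}
\label{sys}
\left\{\begin{array}{lll}
\dot x & = & -(1-u)\sum_{i=1}^n \mu_i(x)y_i\\[1mm]
\dot y_i & = & \big((1-u)\mu_i(x)-m_i\big)y_i, \qquad i=1,\dots,n
\end{array}\right.
\end{equation}
where $x$ is the resource, $y_i$ are the consumers and $u(\cdot)$ is a measurable control with values in $[0,1]$. For linear functions $\mu_i$, this is the SIR model with $n$ strains and complete cross-immunity. The output is
\[
h=\sum_{i=1}^n w_iy_i .
\]
Yield coefficients have been scaled out of \eqref{sys}, so $h$ is the total biomass when the weights $w_i$ are the yields. For a budget $K>0$, the problem is
\begin{equation}
\label{P}
\inf_{u(\cdot)}\;\sup_{t\geq 0}h(t) \qquad \mbox{subject to} \qquad \|u\|_1:=\int_0^{+\infty}u(t)\,dt\leq K .
\end{equation}

Sections \ref{secass} and \ref{secNSN} give the assumptions and the definition of the NSN strategy in this setting. Section \ref{secmain} proves its optimality for two species under condition \eqref{cond}. The proof uses two cooperative systems satisfied by the adjoint variables, one backward and one forward in time. Section \ref{secneg} shows that when \eqref{cond} fails, or when $n\geq3$, the strategy is not optimal for some weights, initial condition and budget. This gives the classification stated in Corollary \ref{coroclass}. Section \ref{secprop} describes the optimal controls for any $n$, when the growth functions are proportional and the weights are suitably ordered, and ends with examples.

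\section{Assumptions and preliminaries}
\label{secass}

The following assumption is in force throughout.

\begin{assum}
\label{ass1}
One has $n\geq2$ and $m_i>0$. Each $\mu_i$ is $C^1$ on $[0,+\infty)$, with $\mu_i(0)=0$ and $\mu_i'>0$ on $(0,+\infty)$. The break-even concentrations $\theta_i$, defined by $\mu_i(\theta_i)=m_i$, exist and satisfy $\theta_1>\dots>\theta_n$.
\end{assum}

We write
\[
R_i=\frac{\mu_i}{m_i},\qquad q_i=\mu_i-m_i,\qquad J=\sum_i\mu_iy_i,\qquad G_i(x)=\int_{\theta_i}^x\Big(1-\frac1{R_i(\xi)}\Big)d\xi .
\]
The function $G_i$ is strictly convex, has its minimum $0$ at $\theta_i$, and tends to $+\infty$ at $0$.

The {\em data} are the initial condition $(x_0,y^0)$ and the weights $w$, and we put $h_0=h(0)$. Our results concern {\em positive} data, whose components are all positive. In constructions we also allow some $y_i^0$ and $w_i$ to be null, provided that $x_0$, $y_n^0$ and $h_0$ are positive. We call $\sup_t h(t)$ the {\em peak} of a control, and denote by $h_{max}$ the peak of $u=0$.

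\begin{lem}
\label{lemT}
For any $K\geq0$ there is a time $T$, locally uniform in the data, such that $x(T)<\theta_n$ whenever $\|u\|_1\leq K$. After $T$, each $y_i$ is non increasing and tends to $0$. On the set $\{\|u\|_1\leq K\}$, endowed with the weak-$\star$ topology of $L^\infty$, the peak is a continuous function of the control and the data. In particular, problem \eqref{P} has a solution.
\end{lem}

\begin{proof}
The functions $x$ and $x+\sum_iy_i$ are non increasing, $x$ stays positive and the $y_i$ non negative, so solutions are bounded. While $x\geq\theta_n$, one has $\dot y_n\geq-um_ny_n$, hence $y_n\geq y_n^0e^{-m_nK}$ and
\[
x_0-\theta_n\geq m_ny_n^0e^{-m_nK}(t-K).
\]
This gives $T$. For $t\geq T$ one has $\dot y_i\leq q_i(x(T))y_i$ with $q_i(x(T))<0$. The peak is thus the maximum of $h$ on $[0,T]$. As the dynamics is affine in $u$, the solution depends continuously on the control and the data, uniformly on $[0,T]$. Finally, the set $\{\|u\|_1\leq K\}$ is weak-$\star$ compact.
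\end{proof}

We shall use the following standard property of {\em cooperative systems}. Let $v$ be a vector function of bounded variation with $dv=A(t)v\,dt+d\sigma$, where $A$ is bounded with non negative off-diagonal entries and $\sigma$ is a vector of non negative measures. If $v\geq0$ at some time, then $v\geq0$ at later times, because the transition matrix of $A$ is non negative.

\section{The NSN strategy}
\label{secNSN}

\begin{definition}
For $z\geq h_0$, an NSN control of level $z$ is a control such that $h\leq z$ at all times and $u=0$ a.e.\ on $\{h<z\}$. The model \eqref{sys} has the {\em NSN property} if, for all positive data and all $K>0$, some NSN control is optimal for \eqref{P}.
\end{definition}

For any control one has $\dot h=0$ a.e.\ on $\{h=z\}$, that is
\begin{equation}
\label{plateau}
(1-u)\sum_iw_i\mu_iy_i=\sum_iw_im_iy_i .
\end{equation}
An NSN control is therefore generated by the feedback
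\begin{equation}
\label{feedback}
\psi_z(x,y)=\begin{cases}
1-\dfrac{\sum_iw_im_iy_i}{\sum_iw_i\mu_i(x)y_i}, & \mbox{if } h=z \mbox{ and } \sum_iw_iq_i(x)y_i>0,\\[3mm]
0, & \mbox{otherwise,}
\end{cases}
\end{equation}
which for one species is the feedback of \cite{MR23}. We keep the name NSN, although the definition does not limit the number of singular arcs.

\begin{lem}
\label{lemNSN}
For each $z\geq h_0$ there is a unique NSN control $u_z$ of level $z$. Its budget $\cL(z):=\|u_z\|_1$ is finite, and is a continuous function of $z$ and the data.
\end{lem}

\begin{proof}
By \eqref{plateau}, $1-u$ is bounded away from $0$ along an NSN control. We can then put $k=\int_0^tu$ and use $\tau=t-k$ as time. One has $y_i=y_i^0e^{\zeta_i-m_ik}$, where
\begin{equation}
\label{tau}
\frac{dx}{d\tau}=-\sum_i\mu_i(x)y_i^0e^{\zeta_i-m_ik},\qquad \frac{d\zeta_i}{d\tau}=q_i(x),\qquad \zeta_i(0)=0 .
\end{equation}
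Let $\kappa(\zeta)$ be the real solution of $\sum_iw_iy_i^0e^{\zeta_i-m_i\kappa}=z$. It is a smooth function of $\zeta$, $z$ and the data, and $\kappa(0)\leq0$. The control is NSN exactly when $k\geq\kappa(\zeta)$ and $k$ increases only where equality holds. By Skorokhod's reflection lemma \cite[Lemma 3.6.14]{KS}, this is equivalent to
\[
k(\tau)=\max\Big(0,\max_{s\leq\tau}\kappa(\zeta(s))\Big).
\]
With this expression, the right-hand side of \eqref{tau} is a locally Lipschitz function of the past of $(x,\zeta)$ for the uniform norm. Picard's iteration and Gronwall's Lemma give a unique solution, which depends continuously on $z$ and the data. It is global because $x$ stays in $(0,x_0]$. The function $k$ is locally Lipschitz, and $t=\tau+k$, $u=dk/dt$ define the required control.

Where $u_z>0$, equation \eqref{plateau} gives $|\dot x|\max_iw_i\geq z\min_im_i$. So $\{u_z>0\}$ has finite measure and $\cL(z)<+\infty$. By Lemma \ref{lemT}, one has $x<\theta_n$ at some $\tau_1$. Then $\cL=k(\tau_1)$ for all nearby levels and data, which proves the continuity.
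\end{proof}

Let $\cB(z)\leq\cL(z)$ be the least budget of a control with peak at most $z$. It is attained, by Lemma \ref{lemT}. The first point below is an instance of the duality studied in \cite{GR}.

\begin{lem}
\label{lemdual}
\begin{enumerate}
\item For $z\in[h_0,h_{max})$, one has $\cB(z)>0$ and the value of \eqref{P} with $K=\cB(z)$ is $z$. In particular $\cB$ is decreasing on this interval.
\item If $\cB(z)<\cL(z)$ for some data, positive or not, and some $z\geq h_0$, then the model does not have the NSN property.
\end{enumerate}
\end{lem}

\begin{proof}
1. The null control has a peak above $z$, so $\cB(z)>0$. The value for $K=\cB(z)$ is at most $z$. If a control $u$ with $\|u\|_1\leq K$ had a smaller peak, then $(1-\varepsilon)u$ would have a peak below $z$ for small $\varepsilon>0$, with a budget below $\cB(z)$. Hence the value is $z$, and the non increasing function $\cB$ is one-to-one.

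2. Let $v$ achieve $\cB(z)$. Take nearby positive data, and replace $z$ by the maximum of $z$ and the new peak of $v$. By Lemmas \ref{lemT} and \ref{lemNSN}, the inequality $\|v\|_1<\cL(z)$ persists. We may thus assume that the data are positive. As $\cL(z)>0$, one has $z<h_{max}$. For $K=\cB(z)$, an optimal NSN control would be non null with peak $z$. It would then be $u_z$, whose budget exceeds $K$.
\end{proof}

\section{An optimal synthesis for two species}
\label{secmain}

We begin with necessary conditions that hold for any $n$. Fix positive data and $K>0$, and let $u$ be an optimal control whose peak $z$ is larger than $h_0$. As in \cite{MRR}, we view \eqref{P} as a Mayer problem on the interval $[0,T]$ of Lemma \ref{lemT}: minimize a constant state $z$ under the constraints $h\leq z$ and $\int_0^Tu\leq K$. The Hamiltonian is
\[
H=\lambda u-(1-u)pJ+\sum_i\pi_i\big((1-u)\mu_i-m_i\big)y_i .
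\]
The Maximum Principle with state constraints (see \cite[\S5.2]{IT} or \cite[Chapter 9]{Vinter}) provides a number $\lambda\geq0$, a measure $\nu\geq0$ supported on $\{h=z\}$, and right-continuous solutions of
\[
dp=-\partial_xH\,dt,\qquad d\pi_i=-\partial_{y_i}H\,dt-w_i\,d\nu,\qquad p(T)=\pi_i(T)=0,
\]
such that $u(t)$ minimizes $H$ for a.e.\ $t$ and $\lambda(K-\int_0^Tu)=0$. The mass of $\nu$ is the multiplier of the cost, so $(\lambda,\nu)\neq0$. The problem being autonomous, $H$ is a.e.\ equal to a constant.

We put
\[
a_i=\pi_iy_i,\quad b_i=a_i-py_i,\quad B=\sum_i\mu_ib_i,\quad W=\sum_im_ia_i,\quad M=\sum_im_i\mu_iy_i .
\]
Then $H=\lambda u+(1-u)B-W$, and the adjoint equations give
\begin{align}
&\dot p=-(1-u)\sum_i\mu_i'b_i,\qquad da_i=(1-u)\mu_iy_i\,p\,dt-w_iy_i\,d\nu, \label{adj}\\
&dB=Mp\,dt-\sum_iw_i\mu_iy_i\,d\nu . \label{dB}
\end{align}
In the computation of \eqref{dB}, the terms $\dot x\sum_i\mu_i'b_i$ and $-J\dot p$ cancel.

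\begin{lem}
\label{lemPMP}
One has $\nu\neq0$. The time $t_f=\max\operatorname{supp}\nu$ belongs to $(0,T)$, one has $x(t_f)>\theta_n$, and $p$ and the $a_i$ vanish on $[t_f,T]$. Moreover $\|u\|_1=K$ and one can take $\lambda=1$. Then $u=0$ a.e.\ on $\{B<1\}$, $u=1$ a.e.\ on $\{B>1\}$, and $W=\min(1,B)$. In particular,
\begin{equation}
\label{BW}
\sum_iq_ia_i-pJ=B-W\geq0,\qquad (1-u)(B-W)=0 \ \mbox{ a.e.}
\end{equation}
\end{lem}

\begin{proof}
If $\nu=0$, then $B=0<\lambda$ and $u=0$, which contradicts $\lambda(K-\int_0^Tu)=0$. One has $t_f>0$ because $h_0<z$. If $x(t_f)\leq\theta_n$, then $\dot h\leq\sum_iw_iq_iy_i<0$ near $t_f$, and $h$ exceeds $z$ just before $t_f$. So $x(t_f)>\theta_n$ and $t_f<T$. On $[t_f,T]$ the adjoint system is homogeneous and its solution is null. The constant $H=\min(\lambda,B)-W$ is therefore $0$, and $W=\min(\lambda,B)$ everywhere by right-continuity.

Let $N(t)=\nu((t,T])$. Gronwall's Lemma gives $|p(t)|\leq CN(t)$. From \eqref{adj}, there are then constants $c,C'>0$ such that $W(t)\geq\big(c-C'(t_f-t)\big)N(t)$ for $t<t_f$. So $W$ takes positive values and $\lambda>0$. The remaining statements follow.
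\end{proof}

\begin{definition}
A {\em release time} is a time $t_0<t_f$ such that
\[
h(t_0)<z,\qquad B(t_0)=1,\qquad p(t_0)\leq0,\qquad x(t)<x(t_0) \ \mbox{ for all } t>t_0 .
\]
\end{definition}

The last condition means that $u$ is not a.e.\ equal to $1$ on any interval $[t_0,t_0+\varepsilon]$.

\begin{lem}
\label{lemrelease}
For a.e.\ $s\in\{h<z,\,u>0\}$, one has $p(s)\leq0$ and there is a release time $t_0\geq s$ such that $u=1$ a.e.\ on $[s,t_0]$. Consequently, if there are $N$ release times, then $u=\psi_z(x,y)$ a.e.\ outside at most $N$ intervals, on which $u=1$.
\end{lem}

\begin{proof}
On the open set $\{h<z\}$, the function $B$ is $C^1$ with $\dot B=Mp$, and $\dot B=0$ a.e.\ where $B=1$. So for a.e.\ $s\in\{h<z,\,u>0\}$, either $B(s)>1$, or $B(s)=1$ and $p(s)=0$. Let $t_0\in[s,T]$ be the largest time such that $u=1$ a.e.\ on $[s,t_0]$. On this interval $h$ is non increasing, $p$ is constant and $B\geq1$. Hence $h(t_0)<z$ and $t_0<t_f$, and the maximality of $t_0$ forces $B(t_0)=1$. If $B(s)>1$, then $B$ has decreased and $p<0$. In both cases $t_0$ is a release time.

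For a given $t_0$, the times $s\leq t_0$ such that $h(s)<z$ and $u=1$ a.e.\ on $[s,t_0]$ form an interval. With \eqref{plateau}, this gives the last statement.
\end{proof}

For $n=2$, we define on $(\theta_1,+\infty)$ the positive function
\[
\chi(x):=\frac{R_1(x)-1}{R_2(x)-1}
\]
and consider the condition
\begin{equation}
\label{cond}
\chi\leq1\qquad\mbox{and}\qquad\chi'\geq0 .
\end{equation}

\begin{prop}
\label{mainprop}
Let $n=2$ and consider positive data such that \eqref{cond} holds on $(\theta_1,x_0]$ (there is no condition if $x_0\leq\theta_1$). Then $\cL$ is decreasing on $[h_0,h_{max}]$. For $0<K<\cL(h_0)$, the unique optimal control is $u_{z^\star}$, where $\cL(z^\star)=K$. For $K\geq\cL(h_0)$, the control $u_{h_0}$ is optimal.
\end{prop}

\begin{proof}
Consider an optimal control with peak $z>h_0$. The first three steps show that it has no release time.

\medskip

{\em Step 1: one has $p\geq0$ and $a_2\geq0$ whenever $x<\theta_1$.} This is clear from $t_f$ on. Let $t<t_f$ with $x(t)<\theta_1$. On $[t,t_f]$, $x$ stays in a compact subset of $(\theta_2,\theta_1)$, where $q_1<0<q_2$. Put
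\[
S:=\mu_1y_1p-q_1a_1 .
\]
From the definitions and \eqref{BW},
\begin{equation}
\label{bS}
q_1b_1=m_1y_1p-S,\qquad q_2b_2=m_2y_2p+S+(B-W).
\end{equation}
From \eqref{sys} and \eqref{adj},
\[
dS=(1-u)\big(\mu_2y_2\mu_1'b_1-\mu_1y_1\mu_2'b_2\big)dt-um_1\mu_1y_1\,p\,dt+q_1w_1y_1\,d\nu .
\]
We substitute \eqref{bS} in this equation and in that of $p$, and use $(1-u)(B-W)=0$. This gives
\[
\dot p=A_{11}p-A_{12}S,\qquad dS=(-A_{21}p+A_{22}S)\,dt+q_1w_1y_1\,d\nu,
\]
where the coefficients are bounded and
\begin{align*}
A_{12}&=(1-u)\Big(\frac{\mu_2'}{q_2}-\frac{\mu_1'}{q_1}\Big)\geq0,\\
A_{21}&=(1-u)y_1y_2\Big(\frac{m_2\mu_1\mu_2'}{q_2}-\frac{m_1\mu_2\mu_1'}{q_1}\Big)+um_1\mu_1y_1\geq0 .
\end{align*}
As $q_1<0$, in reversed time this is a cooperative system with non negative forcing, starting from $p(t_f)=S(t_f)=0$. Thus $p(t)\geq0$ and $S(t)\geq0$. Finally $q_2a_2=\mu_2y_2p+S+(B-W)\geq0$.

\medskip

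{\em Step 2: there is no release time with $x(t_0)\leq\theta_1$.} After such a time one would have $x<\theta_1$, hence $p\geq0$, and so $p(t_0)=0$. As $B=W=1$ at $t_0$, equation \eqref{BW} gives
\[
q_1a_1+q_2a_2=0,\qquad m_1a_1+m_2a_2=1,
\]
with $q_1\leq0<q_2$. Hence $a_1(t_0)>0$ and $a_2(t_0)\geq0$, so that $\sum_i\mu_i'b_i>0$ near $t_0$. Since $u$ is not a.e.\ equal to $1$ on any interval $[t_0,t_0+\varepsilon]$, equation \eqref{adj} gives $p<0$ just after $t_0$. This is a contradiction.

\medskip

{\em Step 3: there is no release time with $x(t_0)>\theta_1$.} At such a time, $B=W=1$ and \eqref{BW} would give
\[
(R_1-1)+(R_2-R_1)m_2a_2=pJ\leq0 .
\]
Here $R_2\geq R_1>1$, because $\chi\leq1$. Hence $a_2(t_0)<0$. While $x>\theta_1$, we can eliminate $a_1$ from \eqref{adj}, using $q_1a_1+q_2a_2=pJ$ where $u<1$. As $\chi'/\chi=\mu_1'/q_1-\mu_2'/q_2$, we get
\[
\dot p=Ap+(1-u)q_2\frac{\chi'}{\chi}\,a_2,\qquad da_2=(1-u)\mu_2y_2\,p\,dt-w_2y_2\,d\nu,
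\]
with $A$ locally bounded. Since $\chi'\geq0$, the pair $(-p,-a_2)$ solves in forward time a cooperative system with non negative forcing. So, from $t_0$ on and as long as $x>\theta_1$, one has $p\leq0$ and $a_2$ is non increasing. On the set $\{x=\theta_1\}$ one has $u=1$ a.e., so $da_2\leq0$ there too. Thus $a_2(t_1)<0$ at the last time $t_1$ at which $x=\theta_1$. By Step 1, $a_2\geq0$ after $t_1$, which contradicts the right-continuity of $a_2$.

\medskip

{\em Step 4: conclusion.} By Lemmas \ref{lemPMP} and \ref{lemrelease}, every optimal control with peak $z>h_0$ is equal to $u_z$, and $\cL(z)=K$. Taking $K=\cB(z)$ in Lemma \ref{lemdual}, we obtain $\cL=\cB$ on $(h_0,h_{max})$. The continuous function $\cL$ is thus decreasing on $[h_0,h_{max}]$, and it vanishes at $h_{max}$. If $0<K<\cL(h_0)$, then $K=\cL(z^\star)=\cB(z^\star)$ for a unique $z^\star$. The value of \eqref{P} is $z^\star>h_0$, and the only optimal control is $u_{z^\star}$. If $K\geq\cL(h_0)$, then $u_{h_0}$ respects the budget and has the least possible peak $h_0$.
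\end{proof}

\begin{rem}
Condition \eqref{cond} is a counterpart of the flux condition of \cite{MR23}. With $\xi_i=(\log y_i)/m_i$ and $\Psi=\chi/(1-\chi)$, one has along any solution, where $x>\theta_1$ and $\chi\neq1$,
\[
u\,dt=-d\xi_1+\Psi(x)\,d(\xi_2-\xi_1).
\]
The exterior derivative of this form is $\Psi'(x)\,dx\wedge d(\xi_2-\xi_1)$. The inequality $\chi\leq1$ makes $\xi_2-\xi_1$ non decreasing, and $\chi'\geq0$ gives a sign to $\Psi'$.
\end{rem}

\section{Failure of the NSN strategy}
\label{secneg}

We first show that \eqref{cond} is necessary. The competing strategy applies full control at the start, and then lets one species deplete the resource before the other has recovered.

\begin{lem}
\label{lemearly}
Let $n=2$, $x_0>\theta_1$ and $r_l=R_l(x_0)-1$ for $l=1,2$. Assume that $r_i>r_j$, where $\{i,j\}=\{1,2\}$. There is $C>0$, depending only on $x_0$ and the model, with the following property. If $y_i^0=e^{-m_iD}$ with $D\geq0$, and $0<y_j^0\leq1$, then the control equal to $1$ up to the time
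\[
k=\frac{r_j}{r_i-r_j}(D+C)
\]
and to $0$ afterwards keeps $y_j\leq y_j^0$ until the time $t_1$ at which $x=\theta_1$.
\end{lem}

\begin{proof}
The function $e=\min_l(1-1/R_l)$ is increasing and positive on $(\theta_1,x_0]$. Let $c>0$ be its mean on this interval. On $[k,t_1]$ one has $\dot y_1+\dot y_2\geq e(x)|\dot x|$, hence $y_1+y_2\geq c(x_0-x)$ and $|\dot x|\geq c\min(m_1,m_2)(x_0-x)$. So $\int_k^{t_1}(x_0-x)\,dt$ is bounded independently of $y^0$. As $R_i$ is Lipschitz on $[\theta_1,x_0]$, there is a constant $C_1$ such that
\[
\frac{\log(x_0+2)}{m_i}\geq\frac{\log y_i(t_1)}{m_i}\geq-D-k+r_i(t_1-k)-C_1 .
\]
Thus $r_i(t_1-k)\leq D+k+C$, with $C=C_1+\log(x_0+2)/m_i$. For $t\in[k,t_1]$, we get
\[
\frac1{m_j}\log\frac{y_j(t)}{y_j^0}\leq-k+\frac{r_j}{r_i}(D+k+C)=0 .
\]
On $[0,k]$, $y_j$ is decreasing.
\end{proof}

\begin{prop}
\label{propneg2}
If $n=2$ and \eqref{cond} fails at some point of $(\theta_1,+\infty)$, the model does not have the NSN property.
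\end{prop}

\begin{proof}
In each of the two cases below, we show that $\cB(\eta)<\cL(\eta)$ for a small level $\eta$. Lemma \ref{lemdual} then applies.

\medskip

{\em Case 1: $\chi>1$ somewhere.} Let $x_c=\inf\{x>\theta_1;\;R_1(x)>R_2(x)\}$. One has $x_c>\theta_1$ and $R_1\leq R_2$ on $[\theta_2,x_c]$. Fix $\varepsilon>0$ with $2\varepsilon<G_2(x_c)-G_2(\theta_1)$. Let $\delta>0$ be the maximum of $R_1/R_2-1$ on $[x_c,x_c+\varepsilon]$, and let $x_0$ be a point where it is attained. Take
\[
w=(0,1),\qquad y_2^0=\eta,\qquad y_1^0=e^{-m_1D},\qquad D=\frac{2\varepsilon\delta}{m_2\eta}.
\]
The control $u_\eta$ equals $1-1/R_2(x)$ until $x=\theta_2$. During this time
\[
\dot x=-m_2\eta-\frac{\mu_1}{R_2}y_1,\qquad \dot y_1=m_1\Big(\frac{R_1}{R_2}-1\Big)y_1 .
\]
The time spent in $[x_c,x_0]$ is at most $\varepsilon/(m_2\eta)$, so $y_1\leq e^{-m_1D/2}=o(\eta)$. Therefore $m_2\eta\cL(\eta)\to G_2(x_0)\geq G_2(x_c)$ as $\eta\to0$.

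Use instead the control of Lemma \ref{lemearly} with $(i,j)=(1,2)$ until $x=\theta_1$, and then the NSN control of level $\eta$. The first part costs $k\leq(D+C)/\delta$. In the second part, $u=1-1/R_2(x)$ and $|\dot x|\geq m_2\eta$ wherever $u>0$, so the cost is at most $G_2(\theta_1)/(m_2\eta)$. Hence
\[
\limsup_{\eta\to0}m_2\eta\cB(\eta)\leq2\varepsilon+G_2(\theta_1)<G_2(x_c).
\]

{\em Case 2: $\chi\leq1$ everywhere and $\chi'(x_0)<0$ for some $x_0>\theta_1$.} There is $x_1\in(\theta_1,x_0)$ such that $\chi(x_0)<\chi<1$ on $[x_1,x_0)$. On $[x_1,x_0]$, the function $\rho=R_2/R_1-1$ is positive and $1-1/R_1=\Psi\rho$, with $\Psi=\chi/(1-\chi)$. Take
\[
w=(1,0),\qquad y_1^0=\eta,\qquad y_2^0=e^{-m_2D},\qquad D=\frac1{\sqrt\eta}+\frac1{m_1\eta}\int_{x_1}^{x_0}\rho\,dx .
\]
The control $u_\eta$ equals $1-1/R_1(x)$ until $x=\theta_1$, with $\dot x=-m_1\eta-\mu_2y_2/R_1$ and $\dot y_2=m_2\rho y_2$. While $x\geq x_1$, one has thus $y_2\leq e^{-m_2/\sqrt\eta}=o(\eta)$, and
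\[
\liminf_{\eta\to0}m_1\eta\cL(\eta)\geq\int_{x_1}^{x_0}\Psi\rho\,dx>\Psi(x_0)\int_{x_1}^{x_0}\rho\,dx .
\]
The control of Lemma \ref{lemearly} with $(i,j)=(2,1)$ has peak $\eta$, since $y_1$ decreases once $x<\theta_1$. Its budget is $k=\Psi(x_0)(D+C)$, and $m_1\eta k$ tends to the right-hand side above.
\end{proof}

With three species the mechanism is different. Cutting the wave of the first species leaves more resource to the second. The second wave then overshoots its break-even concentration further, and leaves less resource to the third species. The next lemma measures the resulting saving.

\begin{lem}
\label{lemlate}
Let $n=3$, $w_3=1$, $y_2^0>0$ and $k\geq0$. Let $(\hat x,\hat y_1,\hat y_2)$ be the solution with $y_3=0$ for the control equal to $1$ on $[0,k]$ and to $0$ afterwards, and let $\hat x_k$ be the limit of $\hat x$. Assume that $\sup_t(w_1\hat y_1+w_2\hat y_2)<z$. For small $y_3^0=\eta>0$, let $u$ be equal to $1$ on $[0,k]$ and then to the NSN control of level $z$. Then the peak of $u$ is at most $z$, and
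\[
\lim_{\eta\to0}\|u\|_1=k+\Phi(\hat x_k),\qquad \Phi(x):=\frac{\max\big(0,\,G_3(\max(x,\theta_3))-z\big)}{m_3z}.
\]
\end{lem}

\begin{proof}
The bound on the peak is clear. By Lemma \ref{lemT} for two species, $\hat x_k<\theta_2$ and $\hat y_1,\hat y_2$ tend to $0$. We write $o(1)$ for quantities that tend to $0$ when first $\eta\to0$ and then $t_1\to+\infty$. For fixed $t_1>k$ and small $\eta$, one has $u=0$ on $[k,t_1]$. So $x(t_1)=\hat x_k+o(1)$ and $y_i(t_1)=o(1)$ for $i=1,2,3$.

After $t_1$, one has $\dot y_i\leq-c(1-u)\mu_iy_i$ for $i=1,2$, with $c>0$ independent of large $t_1$ and small $\eta$. Hence $y_1$, $y_2$ and $\int_{t_1}^{+\infty}(1-u)(\mu_1y_1+\mu_2y_2)\,dt$ are $o(1)$, and $y_3=z+o(1)$ wherever $u>0$.

If $x(t_1)\leq\theta_3$, then $u=0$ after $t_1$. Otherwise, the function $P=y_3+G_3(x)$ satisfies
\[
\dot P=-m_3uy_3-(1-u)\Big(1-\frac1{R_3}\Big)(\mu_1y_1+\mu_2y_2),
\]
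so that, as long as $x(t)\geq\theta_3$,
\[
m_3\big(z+o(1)\big)\int_{t_1}^tu=G_3(x(t_1))-P(t)+o(1).
\]
When $x=\theta_3$, one has $P\leq z$. At the last time at which $h=z$, if there is one, one has $x\geq\theta_3$ and $P\geq z+o(1)$. In all cases $\int_{t_1}^{+\infty}u=\Phi(x(t_1))+o(1)$, and $\Phi$ is continuous.
\end{proof}

\begin{prop}
\label{propneg3}
If $n\geq3$, the model does not have the NSN property.
\end{prop}

\begin{proof}
Since Lemma \ref{lemdual} allows $y_i^0=0$ for $i<n-2$, we may assume $n=3$. Take
\begin{equation}
\label{data3}
x_0=\theta_1,\qquad y_1^0=G_1(\theta_2),\qquad y_2^0=\varepsilon>0 .
\end{equation}
We estimate the limits $\hat x_k$ of Lemma \ref{lemlate}, working with $y_3=0$.

\medskip

Let $k=0$. For $\varepsilon=0$, the sum $y_1+G_1(x)$ is constant, $y_1$ is non increasing, and $(x,y_1,y_2)$ tends to $(\theta_2,0,0)$. The function $E=y_1+y_2+G_2(x)$ satisfies
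\begin{equation}
\label{E}
\dot E=(1-u)\mu_1y_1\Big(\frac1{R_2}-\frac1{R_1}\Big)-u(m_1y_1+m_2y_2).
\end{equation}
As $R_1<R_2$ near $\theta_2$, it is a local Lyapunov function on the non negative orthant, and $(\theta_2,0,0)$ is stable. Consequently
\begin{equation}
\label{lim0}
\hat x_0\to\theta_2\qquad\mbox{and}\qquad\sup_t(y_1+y_2)\to y_1^0\qquad\mbox{as }\varepsilon\to0 .
\end{equation}

Let now $k>0$. Define $x_1\in(\theta_2,\theta_1)$ and $x_2\in(0,\theta_2)$, independently of $\varepsilon$, by
\begin{equation}
\label{x12}
G_1(x_1)=e^{-m_1k}G_1(\theta_2),\qquad G_2(x_2)=G_2(x_1).
\end{equation}
For $t\geq k$, put $X(t)=\theta_1-\int_k^t\mu_1y_1$, so that $x\leq X\leq\theta_1$. For $l=1,2$ one has
\[
\frac{d}{dt}G_l(X)=-\Big(1-\frac1{R_l(X)}\Big)\mu_1y_1\leq-\Big(1-\frac1{R_l(x)}\Big)\mu_1y_1 .
\]
For $l=1$ the right-hand side is $-\dot y_1$. Hence $G_1(X)\leq y_1(k)=G_1(x_1)$, that is $X\geq x_1$. For $l=2$ it is the derivative of $y_2+G_2(x)$. Hence $y_2+G_2(x)\geq G_2(X)\geq G_2(x_1)$. Since $y_2\to0$ and $\hat x_k<\theta_2$, we conclude that
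\begin{equation}
\label{limk}
\hat x_k\leq x_2 .
\end{equation}

Fix $k>0$, and then $\varepsilon$ such that $\hat x_0>\max(x_2,\theta_3)$. Take $w=(0,0,1)$, so that Lemma \ref{lemlate} applies for every $z>0$. As $\Phi(\hat x_0)-\Phi(x_2)\to+\infty$ when $z\to0$, we can fix $z$ such that $k+\Phi(x_2)<\Phi(\hat x_0)$. Lemma \ref{lemlate}, applied with this $k$ and with $k=0$, gives $\cB(z)<\cL(z)$ for small $y_3^0$.
\end{proof}

Propositions \ref{mainprop}, \ref{propneg2} and \ref{propneg3} together give the classification.

\begin{coro}
\label{coroclass}
Under Assumption \ref{ass1}, the model \eqref{sys} has the NSN property if and only if $n=2$ and \eqref{cond} holds on $(\theta_1,+\infty)$.
\end{coro}

\section{The case of proportional growth functions}
\label{secprop}

In this section we consider the following class, which contains the SIR model with $n$ strains.

\begin{assum}
\label{ass2}
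One has $\mu_i=\beta_i\mu$ for a function $\mu$ and positive numbers $\beta_i$.
\end{assum}

The numbers $\beta_i/m_i=1/\mu(\theta_i)$ are then increasing in $i$, so $R_1<\dots<R_n$. For $n=2$ one has $\chi<1$, and $\chi'$ has the sign of $(\beta_2/m_2-\beta_1/m_1)\mu'>0$. Proposition \ref{mainprop} gives the following.

\begin{coro}
Under Assumptions \ref{ass1} and \ref{ass2} with $n=2$, the conclusions of Proposition \ref{mainprop} hold for all positive data. This applies to every two-strain SIR model with distinct reproduction numbers.
\end{coro}

For more species, we can bound the number of departures from the feedback \eqref{feedback}, by a comparison argument of Sturm type.

\begin{prop}
\label{propn}
Under Assumptions \ref{ass1} and \ref{ass2}, consider positive data such that $\beta_i/w_i$ is non decreasing in $i$, and a budget $K>0$ for which the value $z$ of \eqref{P} exceeds $h_0$. Then every optimal control satisfies $u=\psi_z(x,y)$ a.e.\ outside at most $n-2$ intervals, on which $u=1$.
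\end{prop}

The condition on the weights holds in particular when the $w_i$ are equal and the $m_i$ are equal.

\begin{proof}
By Lemma \ref{lemrelease}, it suffices to show that there are at most $n-2$ release times. With $\gamma=\mu'/\mu>0$, equation \eqref{adj} becomes
\[
\dot p=-(1-u)\gamma B .
\]

{\em Step 1: a release time $t_0$ is followed by an interval on which $p>0$.} One has $p<0$ just after $t_0$. Let $s\leq t_f$ be the next zero of $p$. By \eqref{dB}, $B$ is decreasing on $[t_0,s]$. It must become negative for $p$ to return to $0$, so $B(s)<0$ and $s<t_f$. Just after $s$, one has then $u=0$ and $p>0$. Let $s'\leq t_f$ be the next zero of $p$. There is no release time in $(t_0,s')$, because $B<1$ on $(t_0,s]$ and $p>0$ on $(s,s')$.

\medskip

{\em Step 2: one has $x(s)\leq\theta_1$.} Let $Z=\sum_i(\beta_i/m_i-\beta_1/m_1)m_ia_i$. Where $B\leq1$, equation \eqref{BW} reads
\[
\mu Z=pJ-(R_1-1)B .
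\]
If $x(s)>\theta_1$, this gives $Z(t_0)<0<Z(s)$. But each $a_i$ is non increasing on $[t_0,s]$ by \eqref{adj}, and so is $Z$.

There is therefore an index $j\in\{2,\dots,n\}$ such that $\theta_j<x(s)\leq\theta_{j-1}$.

\medskip

{\em Step 3: one has $x(s')\leq\theta_j$.} Assume the contrary, so that $\theta_j<x<\theta_{j-1}$ on $(s,s']$. On this interval define
\[
c_i=\frac1{R_{\min(i,j)}-1},\qquad \Omega=\sum_ic_i\mu_iy_i,\qquad F=\sum_ic_i\mu_i\dot y_i,\qquad Q=\Omega p-B .
\]
The derivative of $c_i\mu_i$ with respect to $x$ is $-\gamma c_i^2\mu_i$. By the Cauchy--Schwarz inequality,
\begin{equation}
\label{Omega}
\dot\Omega=F+(1-u)\gamma J\sum_ic_i^2\mu_iy_i\geq F+(1-u)\gamma\Omega^2 .
\end{equation}
We claim that, on $(s,s')$,
\begin{equation}
\label{claim}
dB\leq Fp\,dt .
\end{equation}
The singular part of $dB$ is non positive by \eqref{dB}, so it is enough to consider its density $\dot B$.

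Where $u=0$, one has $F=\sum_ic_i(R_i-1)m_i\mu_iy_i\geq M$, because $c_i(R_i-1)\geq1$ for every $i$. So $\dot B\leq Mp\leq Fp$.

Almost everywhere on $\{u>0\}$, one has $h=z$ by Lemma \ref{lemrelease}, since $p>0$. Then $\dot h=0$ and $u<1$ by \eqref{plateau}, hence $B=1$ and $\dot B=0$ a.e.\ on this set. It remains to check that $F\geq0$ there. For $i<j$, both $c_i$ and $\dot y_i$ are negative. These terms of $F$ are thus positive, and $\sum_{i\geq j}w_i\dot y_i\geq0$. The sign of $\dot y_i$ is that of $(1-u)R_i-1$, which increases with $i$. Let $l$ be the first index such that $\dot y_l\geq0$. The condition on the weights gives
\[
\sum_{i\geq j}c_i\mu_i\dot y_i=c_j\mu\sum_{i\geq j}\frac{\beta_i}{w_i}\,w_i\dot y_i\geq c_j\mu\frac{\beta_l}{w_l}\sum_{i\geq j}w_i\dot y_i\geq0 ,
\]
which proves \eqref{claim}.

From \eqref{Omega} and \eqref{claim}, we obtain
\[
dQ\geq(1-u)\gamma\Omega\,Q\,dt\qquad\mbox{on }(s,s').
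\]
If $x(s)<\theta_{j-1}$, then $Q(s^+)=-B(s)>0$. If $x(s)=\theta_{j-1}$, then $p\sim-\gamma B(s)(t-s)$ and $R_{j-1}-1\sim-\gamma J(t-s)$ as $t\downarrow s$, so that
\[
Q(s^+)=-B(s)\Big(1-\frac{\mu_{j-1}y_{j-1}}{J}\Big)>0 .
\]
As $\Omega$ is bounded on each interval $[s+\varepsilon,s']$, it follows that $Q(s'^-)>0$, that is $B(s'^-)<0$. Then $p$ is positive and non decreasing just before $s'$, which contradicts $p(s')=0$.

\medskip

Since $x(s')\geq x(t_f)>\theta_n$, Step 3 shows that $j\leq n-1$. Any later release time is at least $s'$, so its index $j$ is larger. The release times thus have distinct indices in $\{2,\dots,n-1\}$.
\end{proof}

We end with two examples. The first shows that the failure for three species also occurs for the plain total prevalence, and that the bound of Proposition \ref{propn} is attained for $n=3$. We do not know whether it is attained for larger $n$.

\begin{example}
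Consider the three-strain SIR model with
\[
m_i=w_i=1,\qquad \mu_i(x)=x/\theta_i,\qquad (\theta_1,\theta_2,\theta_3)=(0.6,\,0.5,\,0.2),
\]
for which $G_i(x)=x-\theta_i-\theta_i\log(x/\theta_i)$. Take the initial condition \eqref{data3} with a small $\varepsilon$, and $z=0.01$. One has $y_1^0=G_1(0.5)<0.0094$.

The hypothesis of Lemma \ref{lemlate} holds for $k=0$ by \eqref{lim0}. It also holds for $k=3$. Indeed, $y_1+y_2$ decreases on $[0,3]$, the function $E$ is non increasing by \eqref{E}, and
\[
E(3)=G_2(0.6)+e^{-3}(y_1^0+\varepsilon)<0.0089+0.0005<z .
\]
For $k=3$, one has
\[
G_1(0.576)>0.00049>e^{-3}y_1^0,\qquad G_2(0.432)<0.0051<G_2(0.576).
\]
So $x_1>0.576$ and $x_2<0.432$ in \eqref{x12}. Moreover $\Phi(0.5)>10.67$ and $\Phi(0.432)<6.80$. By \eqref{lim0}, \eqref{limk} and Lemma \ref{lemlate}, for small $\varepsilon$ and then small $y_3^0$,
\[
\cB(0.01)<9.9,\qquad \cL(0.01)>10.6 .
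\]
For $K=\cB(0.01)$, the optimal peak is $0.01>h_0$ and no NSN control is optimal. By Proposition \ref{propn}, every optimal control contains exactly one interval of full lockdown.
\end{example}

The second example shows that, without Assumption \ref{ass2}, both outcomes occur for two species.

\begin{example}
Consider two species with Monod growth functions
\[
\mu_i(x)=\frac{\alpha_ix}{s_i+x},\qquad \alpha_i>m_i,\qquad \theta_i=\frac{m_is_i}{\alpha_i-m_i},\qquad \theta_1>\theta_2 .
\]
One has $R_i-1=(\alpha_i/m_i-1)(x-\theta_i)/(x+s_i)$. With $\sigma_i=s_i+\theta_i$, this gives
\[
\frac{\chi'}{\chi}=\frac{\sigma_1}{(x-\theta_1)(x-\theta_1+\sigma_1)}-\frac{\sigma_2}{(x-\theta_2)(x-\theta_2+\sigma_2)} .
\]
This expression is positive on $(\theta_1,+\infty)$ if $\sigma_1\geq\sigma_2$, and is negative for large $x$ otherwise. Moreover $\chi$ tends to $(\alpha_1/m_1-1)/(\alpha_2/m_2-1)$ at infinity. By Corollary \ref{coroclass}, the NSN strategy minimizes the peak of the total biomass for all yields, initial conditions and budgets if and only if
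\[
\frac{\alpha_1}{m_1}\leq\frac{\alpha_2}{m_2}\qquad\mbox{and}\qquad s_1+\theta_1\geq s_2+\theta_2 .
\]
In particular, with equal mortalities, the NSN property fails whenever the species with the higher break-even concentration also has the higher maximal growth rate.
\end{example}

\end{document}
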